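\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=*,topsep=2pt,itemsep=2pt}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Dir}{\mathcal D}
\newcommand{\KL}[2]{D(#1\Vert #2)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title{Ordering Effects in Gibbs Sampling:\\ Geometric Ergodicity Does Not Depend on the Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs sampler can update its $m$ blocks in a fixed order or at random. We prove that if one such scan is geometrically ergodic, then all of them are. This was known for two blocks, and for more blocks under the hypothesis of an $L^2$ spectral gap, which geometric ergodicity does not imply for general nonreversible chains. Each update $E_i$ is a Kullback--Leibler projection. We show that a sweep $P$, in any order, satisfies
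\[
\sum_{i=1}^m \KL{f}{q_i}\;\ge\;\int f\log\frac{V}{PV}\,d\pi
\]
for every Lyapunov function $V$, every density $f$, and all densities $q_i$ fixed by $E_i$. It follows that drift and minorization for one order give an explicit spectral gap for every order. The bound for the random scan has optimal dependence on $m$. The qualitative result extends to positive semidefinite updates, including common Metropolis-within-Gibbs steps, provided the scans compared are ergodic. In contrast, uniform ergodicity can depend on the order, even with three coordinates.
\end{abstract}

\paragraph{Dominated target (Assumption~\ref{ass:density}).}
The target is assumed to have a density with respect to a product measure. No positivity, smoothness or tail condition is placed on that density.

\section{Introduction}
\paragraph{Motivation.}
Geometric ergodicity is the usual basis for error bars in Markov chain Monte Carlo. For a Gibbs sampler it is typically proved by finding a drift function for one convenient deterministic order. The updates do not commute, so that calculation need not survive a change of order. This leads to a basic question.
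\begin{quote}
If one deterministic scan is geometrically ergodic, must the other deterministic scans and the random scan be geometrically ergodic too?
\end{quote}
Transfer results of this kind go back to Roberts and Rosenthal~\cite{RR97}. Qin and Jones~\cite{QJ} settled the case of two components. Chlebicka, {\L}atuszy\'nski and Miasojedow~\cite{CLM} proved that an $L^2$ spectral gap passes between scans for any number of components. Their theorem applies when the \emph{random} scan is geometrically ergodic, because that scan is reversible. A deterministic scan is not reversible, and a nonreversible chain can be geometrically ergodic without a spectral gap~\cite{Hag,KM}. To our knowledge the question has remained open for three or more components.

\paragraph{Scope.}
We treat exact Gibbs updates first, allowing blocks to overlap. Section~\ref{sec:ext} covers inexact updates.

\paragraph{Goal.}
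We answer the question affirmatively. The starting point is an idea from Yi's analysis of latency and ordering constraints~\cite{Yi}: describe a constraint as measurability with respect to a smaller $\sigma$-algebra, project in the second argument of a Bregman divergence, and add Pythagorean inequalities across stages. We use this to bound the drift of a whole sweep by a sum of projection losses in which the order does not appear.

\paragraph{Contributions.}
\begin{itemize}
\item An \emph{order-free lower bound} on projection losses, and a weighted Poincar\'e inequality derived from it (Theorems~\ref{thm:lower} and~\ref{thm:poincare}).
\item \emph{Equivalence of geometric ergodicity} across all scans (Theorem~\ref{thm:main}).
\item A \emph{counterexample} to the same statement for uniform ergodicity (Theorem~\ref{thm:uniform}).
\item An \emph{extension} to positive semidefinite updates (Theorem~\ref{thm:psd}).
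\end{itemize}

\section{Setup: Updates, Scans, and Ergodicity}
\begin{assumption}[Dominated target]\label{ass:density}
The state space $\mathsf X$ is a finite product of standard Borel spaces. The probability measure $\pi$ has a density with respect to a product of $\sigma$-finite measures. The blocks $B_1,\dots,B_m$, with $m\ge2$, are sets of coordinates that together contain every coordinate.
\end{assumption}

The kernel $E_i$ redraws the coordinates in $B_i$ from their conditional density given the others. Where that conditional density is undefined, we use any fixed density. Norms, inner products and variances refer to $L^2(\pi)$, and ``a.e.'' refers to $\pi$. We write $\|P\|_0$ for the operator norm of $P$ on mean-zero functions.

\begin{definition}[Scan]
For a word $w=(i_1,\dots,i_n)$ put $E_w=E_{i_1}\cdots E_{i_n}$. A \emph{scan} is a finite mixture $P=\sum_w p_wE_w$, with $p_w>0$ and $\sum_wp_w=1$, such that every index occurs in some word. Its \emph{multiplicity} $k$ is the largest number of times that an index occurs in one word.
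\end{definition}

Deterministic scans, random scans with positive weights, and random permutation scans have $k=1$. The forward--backward scan has $k=2$.

\begin{definition}[Ergodicity]
A $\pi$-invariant kernel $P$ is \emph{ergodic} if $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for a.e.\ $x$. It is \emph{geometrically ergodic} if this distance is at most $R(x)\rho^n$ for some $\rho<1$ and some a.e.\ finite $R$. It is \emph{uniformly ergodic} if $R$ can be taken constant.
\end{definition}

\begin{definition}[Drift certificate]\label{def:drift}
Let $u:\mathsf X\to[0,1]$ be measurable. A \emph{drift certificate with weight $u$} for $P$ consists of a function $V\ge1$ with $PV<\infty$ a.e., a set $C$, an integer $N\ge1$, a number $\alpha\in(0,1]$ and a probability measure $\nu$, such that
\[
PV\le(1-u)V\quad\text{a.e.\ on }C^c,
\qquad
P^N(x,\cdot)\ge\alpha\nu\quad\text{for a.e.\ }x\in C.
\]
\end{definition}

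\paragraph{Standard facts.}
We use three results about an ergodic kernel $P$.
\begin{enumerate}[label=(F\arabic*)]
\item If $P$ is geometrically ergodic, it has a drift certificate with constant weight $u=1-\lambda$ for some $\lambda\in(0,1)$; see~\cite[Ch.~15]{MT} and~\cite{GLR}.
\item If $\|P\|_0<1$, then $P$ is geometrically ergodic~\cite{RT,KM}.
\item If $P$ is reversible and geometrically ergodic, then $\|P\|_0<1$~\cite{RR97,RT}.
\end{enumerate}
These are usually stated for irreducible aperiodic chains. An ergodic kernel is irreducible and aperiodic on an absorbing set of full measure, so they apply here.

\section{Updates as Projections}
Let $\mathcal F_i$ be the $\sigma$-algebra generated by the coordinates outside $B_i$. As an operator, $E_i$ is conditional expectation given $\mathcal F_i$. From now on a \emph{density} means a probability density with respect to $\pi$, unless another measure is named.

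\begin{definition}[Constraint sets]
$\mathcal C_i$ is the set of $\mathcal F_i$-measurable densities.
\end{definition}

\begin{definition}[Order-free gap]
For $h\in L^2(\pi)$ put
\[
\Dir_i(h)=\langle h,(I-E_i)h\rangle,\qquad
\Dir(h)=\sum_{i=1}^m\Dir_i(h),\qquad
\gamma=\inf_{\Var(h)>0}\frac{\Dir(h)}{\Var(h)}.
\]
\end{definition}

The uniform random scan $m^{-1}\sum_iE_i$ has spectral gap $\gamma/m$.

\section{Bregman Geometry Preliminaries}
We use two Bregman divergences: squared $L^2$ distance and $\KL fq=\int f\log(f/q)\,d\pi$. The first lemma says that $E_if$ is the projection of $f$ onto $\mathcal C_i$ in the second argument of $D$.

\begin{lemma}[Pythagorean identity and one-step bound]\label{lem:pyth}
Let $f$ be a density.
\begin{enumerate}[label=(\alph*)]
\item For $q\in\mathcal C_i$, we have $\KL fq=\KL f{E_if}+\KL{E_if}q$.
\item Suppose $\KL f{E_if}<\infty$, $W\ge1$ and $E_iW<\infty$ a.e. Then $f\log(W/E_iW)$ has integrable positive part, and
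\[
\int f\log\frac W{E_iW}\,d\pi\le\KL f{E_if}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\{f>0\}$, where $E_if>0$ a.e. For (a), write $\log(f/q)=\log(f/E_if)+\log(E_if/q)$. The last term is $\mathcal F_i$-measurable, so its integrals against $f$ and against $E_if$ agree. Both terms have integrable negative parts, so their integrals add.

For (b), the function $r=(E_if)W/E_iW$ is a density, since $E_ir=E_if$. Moreover
\[
\log\frac W{E_iW}=\log\frac f{E_if}+\log\frac rf\le\log\frac f{E_if}+\frac rf-1.
\]
Integrate against $f$.
\end{proof}

The sets $\mathcal C_i$ are closed under normalized geometric means. This is the mirror-convex setting of~\cite{Yi}, and the log-convex setting of~\cite{CM}. Ordinary convexity alone does not give a Pythagorean inequality for projections in the second argument.

The quadratic estimates we need are standard in form; compare~\cite{Gao} for (a) and~\cite{CLM,GM} for (b). Section~\ref{sec:proofs} includes a proof.

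\begin{lemma}[Sweep bounds]\label{lem:sweep}
Let $P$ be a scan of multiplicity $k$ whose words have length at most $\ell$. For $h\in L^2(\pi)$ and $N\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\langle h,(I-P^N)h\rangle\le2kN\,\Dir(h)$;
\item $\|Ph\|^2\le\|h\|^2-c_P\Dir(h)$, where $c_P=\min_wp_w/(m\ell)$.
\end{enumerate}
\end{lemma}

\section{Main Result: An Order-Free Lower Bound}

\begin{theorem}[Order-free lower bound]\label{thm:lower}
Let $P$ be a scan of multiplicity $k$, and let $V\ge1$ satisfy $PV<\infty$ a.e. For every density $f$ and all $q_i\in\mathcal C_i$ with $\KL f{q_i}<\infty$,
\begin{equation}\label{eq:lower}
\sum_{i=1}^m\KL f{q_i}\;\ge\;\sum_{i=1}^m\KL f{E_if}\;\ge\;\frac1k\int f\log\frac V{PV}\,d\pi .
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:pyth}(a). For a word $w=(i_1,\dots,i_n)$ of the scan, put $V_n=V$ and $V_{j-1}=E_{i_j}V_j$. Then $V_0=E_wV\le PV/p_w$ is finite a.e. By invariance of $\pi$, so is every $V_j$. We have
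\[
\log\frac V{E_wV}=\sum_{j=1}^n\log\frac{V_j}{E_{i_j}V_j}.
\]
Apply Lemma~\ref{lem:pyth}(b) to each term, always with the same $f$. This gives
\[
\int f\log\frac V{E_wV}\,d\pi\le\sum_{j=1}^n\KL f{E_{i_j}f}\le k\sum_{i=1}^m\KL f{E_if}.
\]
Finally, concavity of the logarithm gives $\log(V/PV)\le\sum_wp_w\log(V/E_wV)$.
\end{proof}

\begin{remark}[Interpretation]
The order affects the intermediate functions $V_j$, but Lemma~\ref{lem:pyth}(b) is uniform in them. To exploit \eqref{eq:lower}, we take $f$ proportional to a weighted geometric mean of the $q_i$. The left side can then be computed exactly.
\end{remark}

This choice leads to the following theorem, proved in Section~\ref{sec:proofs}.

\begin{theorem}[From drift to a Poincar\'e inequality]\label{thm:poincare}
Suppose a scan of multiplicity $k$ has a drift certificate with weight $u$. For every $h\in L^2(\pi)$ and every $\nu$-median $c$ of $h$,
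\begin{equation}\label{eq:weighted}
\int u\,(h-c)^2\,d\pi\;\le\;\frac{40\,mk^2N}{\alpha}\,\Dir(h).
\end{equation}
In particular, if $u=1-\lambda$ is constant, then
\begin{equation}\label{eq:gap}
\gamma\;\ge\;\frac{\alpha(1-\lambda)}{40\,mk^2N}.
\end{equation}
\end{theorem}

\begin{theorem}[Geometric ergodicity does not depend on the scan]\label{thm:main}
Under Assumption~\ref{ass:density}, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item some scan is geometrically ergodic;
\item $\gamma>0$;
\item every scan $P$ satisfies $\|P\|_0<1$;
\item every scan is geometrically ergodic.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) implies (b) by (F1) and \eqref{eq:gap}. (b) implies (c) by Lemma~\ref{lem:sweep}(b), which gives $\|P\|_0^2\le1-c_P\gamma$. Clearly (d) implies (a).

Assume (c). By (F2) it suffices to show that each scan $P$ is ergodic. Start from $x$ and apply a word. By induction on its length, the coordinates updated so far have a joint density with respect to their product reference measure. For a.e.\ $x$, invariance also shows that no word charges the set where the density of $\pi$ vanishes. Hence, for a.e.\ $x$, we have $E_w(x,\cdot)\ll\pi$ for every word $w$ containing all indices.

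The probability that some index is unused in $n$ steps of $P$ tends to zero. So the mass of the singular part of $P^n(x,\cdot)$ tends to zero. By (c), $\mu P^n\to\pi$ in total variation whenever $\mu$ has a density in $L^2(\pi)$. Approximation in $L^1(\pi)$ extends this to all probability measures $\mu\ll\pi$. Thus $P$ is ergodic.
\end{proof}

\section{Constants, Consequences, and Monotonicity}
Bound \eqref{eq:gap} involves neither $\pi(C)$ nor the size of $V$ on $C$. Its dependence on $m$ cannot be improved.

\begin{proposition}[Sharpness]
For each $m\ge2$ there is a target on $\{0,1\}^m$ whose single-coordinate updates have $\gamma\le2/m$, although $E_1\cdots E_m$ has a drift certificate with $\lambda=7/8$ and $N=\alpha=1$.
\end{proposition}

\begin{proof}
We use a reweighted version of the discrete pyramid of~\cite{RR15}. Give weight $1$ to $0,e_1,\dots,e_{m-1}$, weight $4^m$ to $e_m$, and weight zero to all other points. Put $C=\{e_m\}$, $V(0)=2^m$ and $V(e_i)=2^{m-i}$. A singleton satisfies the minorization condition with $N=\alpha=1$.

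A sweep from $e_i$, with $i<m$, stays at $e_i$ with probability $1/2$. Otherwise it ends at some $e_j$ with $j>i$, or at $0$; the latter has conditional probability at most $4^{-m}$. Thus $PV(e_i)\le\frac34V(e_i)+2^{-m}\le\frac78V(e_i)$. Similarly $PV(0)\le\frac12V(0)+2^{-m}\le\frac78V(0)$. For $h=\one_{\{e_m\}}$ only $\Dir_m(h)$ is nonzero, and
\[
\frac{\Dir(h)}{\Var(h)}=\frac{4^m+m}{m(4^m+1)}\le\frac2m.\qedhere
\]
\end{proof}

\begin{proposition}[Central limit theorem and blocking]
Suppose some scan is geometrically ergodic.
\begin{enumerate}[label=(\alph*)]
\item Every scan, started in stationarity, satisfies the central limit theorem for every $h\in L^2(\pi)$.
\item If each $B_i$ is contained in a member of a second finite family of blocks, then every scan of the second family is geometrically ergodic.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\|P\|_0<1$, the equation $(I-P)g=h-\int h\,d\pi$ has a solution in $L^2(\pi)$. For a stationary ergodic chain this implies the central limit theorem~\cite{GL}.

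(b) Enlarging a block increases its Dirichlet form. So the form of the second family is at least $\Dir/m$, and Theorem~\ref{thm:main} applies.
\end{proof}

Part (a) fails for general geometrically ergodic chains~\cite{Hag}. Theorem~\ref{thm:poincare} also transfers slower rates.

\begin{proposition}[Polynomial drift]
Suppose some scan has a drift certificate with $\pi(u<s)\le Ls^a$ for all $s>0$, where $a,L>0$. Then for every scan $Q$ there is $L'<\infty$ such that $\Var(Q^nh)\le L'\|h\|_\infty^2n^{-a}$ for all bounded $h$ and $n\ge1$.
\end{proposition}

\begin{proof}
Let $A$ be the constant in \eqref{eq:weighted}, and let $|h|\le1$. Splitting according to whether $u\ge s$ gives $\Var(h)\le A\Dir(h)/s+4Ls^a$. Taking $s=(\Var(h)/(8L))^{1/a}$ yields $\Dir(h)\ge c\Var(h)^{1+1/a}$ for some $c>0$. By Lemma~\ref{lem:sweep}(b), $v_n=\Var(Q^nh)$ satisfies $v_{n+1}\le v_n-cc_Qv_n^{1+1/a}$. Hence $v_n^{-1/a}$ increases by at least $cc_Q/a$ per step while $v_n>0$.
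\end{proof}

\section{When Does the Order Matter?}
Uniform ergodicity passes from a deterministic scan to the random scan~\cite{RR97}. It need not pass in the other direction, or between deterministic scans.

\begin{theorem}[Uniform ergodicity depends on the order]\label{thm:uniform}
There is a target on $\{0,1,2,\dots\}^3$, with single-coordinate updates, for which $E_1E_2E_3$ and the uniform random scan are uniformly ergodic on the support, while $E_3E_2E_1$ is not.
\end{theorem}

\begin{proof}
Index coordinates modulo $3$. Encode a set of positive integers with distinct residues by letting coordinate $i$ hold its element congruent to $i$, or $0$ if there is none. The support consists of the following sets, for $n\ge1$:
\[
\begin{array}{c|cccc}
\text{state}&\emptyset&\{n\}&b_n=\{n,n+2\}&a_n=\{n,n+1,n+2\}\\ \hline
\text{weight}&4&2^{2-n}&2^{-n^2}&2^{-n^2}
\end{array}
\]
The coordinate lines containing more than one support point are
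\[
(a_n,a_{n+1}),\quad(b_n,a_n),\quad(\{n+2\},b_n),\quad(\{n\},b_n),
\]
in directions $n$, $n+1$, $n$, $n+2$ respectively, and the three lines through $\emptyset$. Call the first point of each displayed pair \emph{favored}. On the lines through $\emptyset$ favor $\emptyset$, and on a one-point line favor that point. Every update selects the favored point with probability at least $1/2$.

Follow favored moves in increasing cyclic order, starting at $a_n$. Update $n+1$ leads to $b_n$. Update $n$ leaves the state unchanged and is followed by update $n+1$. For $n\ge2$, update $n+2$ leads to $a_{n-1}$, and the next update leads to $b_{n-1}$. For $n=1$ it leaves the state unchanged. So a state $b_j$ is reached within three updates. A singleton is reached within two more, and $\emptyset$ within three more. Favored moves then remain at $\emptyset$. Therefore
\[
(E_1E_2E_3)^3(x,\{\emptyset\})\ge2^{-9}
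\]
for every support point $x$. This Doeblin condition gives uniform ergodicity. The ninth power of the random scan satisfies the same condition with constant $6^{-9}$.

Now use the decreasing order and start at $a_n$ with $n+2\equiv0\pmod 3$. At $a_j$, with $j\ge2$, update $j+2$ leads to $a_{j-1}$ except with probability at most $2^{1-2j}$. The next update is $(j-1)+2$, so the pattern repeats. Since $\sum_{j\ge2}2^{1-2j}=1/6$, the chain is at $a_{n-3t}$ after $t<n/3$ sweeps with probability at least $5/6$. Letting $n\to\infty$ shows that the worst-case total variation distance is at least $5/6$ for every $t$.
\end{proof}

\section{Extensions Beyond Exact Projections}\label{sec:ext}
\textbf{Scope.}
Let $\pi$ be any probability measure on a standard Borel space. Replace the $E_i$ by $\pi$-reversible kernels $K_i$ that are positive semidefinite on $L^2(\pi)$, and define scans, $\Dir$ and $\gamma$ as before. Examples include lazy reversible kernels, Metropolis updates with Gaussian random-walk proposals~\cite{Bax}, and slice and hit-and-run updates~\cite{RU}, each applied to one block.

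\begin{theorem}[Positive semidefinite updates]\label{thm:psd}
If some scan of $K_1,\dots,K_m$ is geometrically ergodic, then every scan $P$ satisfies $\|P\|_0<1$. Consequently every ergodic scan is geometrically ergodic.
\end{theorem}

The proof, in Section~\ref{sec:proofs}, uses the telescoping sum of Theorem~\ref{thm:lower} with a bounded substitute for the logarithm.

\begin{remark}[Reversibility alone is not enough]
Give the state $(n,j)$, for $1\le j\le n$, weight $2^{-n}$. Let $K_1$ swap $(n,j)$ and $(n,j+1)$ for odd $j<n$. Let $K_2$ do so for even $j<n$, and let it also redraw from $\pi$ within the class $\{(n,1):n\ge1\}$. All remaining states stay fixed. Both kernels are reversible.

From $(n,1)$, the chain $K_1K_2$ travels out and back and regenerates after exactly $n$ sweeps. Its regeneration intervals have the aperiodic law $2^{-n}$, so it is geometrically ergodic~\cite[Ch.~15]{MT}. However, $A_n=\{(n,j):j\le n\}$ satisfies $\Dir(\one_{A_n})\le\pi(A_n)/n$. Hence $\gamma=0$, and by (F3) the random scan is not geometrically ergodic. Long deterministic excursions also underlie the example in~\cite{Hag}.
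\end{remark}

\section{Related Work}
\paragraph{Comparison of scans.}
The closest result is the spectral-gap theorem of~\cite{CLM}, sharpened quantitatively by Gaitonde and Mossel~\cite{GM}. The passage from (b) to (c) and (d) in Theorem~\ref{thm:main} is essentially theirs. Our contribution is the implication from (a) to (b). Earlier transfer results appear in~\cite{RR97,JJN,QJ}. Finite examples in which the order changes the mixing time appear in~\cite{RR15,He}.

\paragraph{Drift and functional inequalities.}
For reversible processes, drift conditions are known to give Poincar\'e inequalities~\cite{BBCG,TM}. Theorem~\ref{thm:poincare} obtains one for a nonreversible product. The step from a weak Poincar\'e inequality to polynomial decay is standard~\cite{ALPW}.

\paragraph{Entropy and projections.}
The interpretation of a Gibbs update as an entropy projection is used, for example, in~\cite{ALZ}. The supremum over $V$ of the integral in \eqref{eq:lower} is the Donsker--Varadhan functional~\cite{DV}. Geometric means as trial densities are familiar from the duality between entropy and Brascamp--Lieb inequalities~\cite{CC}.

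\paragraph{Positioning.}
Table~\ref{tab:position} compares the transfer results.

\begin{table}[ht]
\centering\small
\caption{Transfer of convergence properties between Gibbs scans.}\label{tab:position}
\begin{tabularx}{\linewidth}{llXX}
\toprule
\textbf{Work}&\textbf{Blocks}&\textbf{Hypothesis}&\textbf{Conclusion}\\
\midrule
\cite{RR97}&any number&A deterministic scan is uniformly ergodic&So is the random scan\\
\cite{QJ}&two&A deterministic or random scan is geometrically ergodic&So is the other\\
\cite{CLM,GM}&any number&One scan has a spectral gap&All do\\
This paper&any number&One scan is geometrically ergodic&All are, and all have a spectral gap\\
\bottomrule
\end{tabularx}
\end{table}

\section{Worked Example: A Gaussian Target with Three Blocks}\label{sec:gauss}
For two components, the deterministic-scan rate determines the random-scan rate~\cite{QJ}. We show that with three overlapping blocks it gives no lower bound on $\gamma$.

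\paragraph{Target.}
Write $\varphi(z)=1-(1-z)^{1/4}=\sum_{j\ge1}c_jz^j$, where $c_j>0$ and $\sum_jc_j=1$. Let $S$ be the $n\times n$ nilpotent shift and put $H=\varphi(S)$, so that $H^n=0$. Let $X_1,X_2,X_3\in\mathbb R^n$ be centered and jointly Gaussian, with $\operatorname{Cov}(X_i)=I$ and $\operatorname{Cov}(X_{i+1},X_i)=H$, indices being taken modulo $3$.

This covariance matrix is unitarily equivalent to the direct sum of $I+\omega H+\bar\omega H^{\mathsf T}$ over $\omega^3=1$. These are Toeplitz matrices with symbols $1+2\operatorname{Re}(\omega\varphi(z))$. For $|z|=1$ and $z\ne1$, the number $(1-z)^{1/4}$ has modulus at most $2^{1/4}$ and argument in $[-\pi/8,\pi/8]$. Each symbol is therefore positive there, and the covariance is positive definite.

\paragraph{Deterministic scans.}
Let update $i$ keep $X_i$ and redraw the other two vectors. In increasing cyclic order, the successive kept vectors form an autoregression with matrix $H$. In decreasing order the matrix is $H^{\mathsf T}$. Both are nilpotent. So each of the six orders reaches the target \emph{exactly} after $n+1$ updates, from any starting point.

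\paragraph{Random scan.}
Put $v=n^{-1/2}(1,\dots,1)^{\mathsf T}$ and $\kappa=v^{\mathsf T}Hv=\sum_{j<n}c_j(1-j/n)$. The function $h=v^{\mathsf T}(X_1+X_2+X_3)$ has variance $3(1+2\kappa)$. Its covariance with the unit-variance variable $v^{\mathsf T}X_i$ is $1+2\kappa$, so $\|E_ih\|^2\ge(1+2\kappa)^2$. Hence
\[
\gamma\le2(1-\kappa)\longrightarrow0\qquad(n\to\infty).
\]
A quantitative transfer must therefore use more than the asymptotic rate. In \eqref{eq:gap} the drift and minorization constants supply that information.

\section{Proof Details}\label{sec:proofs}
The next two proofs use only that the updates are reversible and positive semidefinite. They therefore also apply in Section~\ref{sec:ext}.

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
List the letters of a word $w$ as $i_1,\dots,i_n$ in the order in which they act on functions. Put $h_0=h$, $h_j=E_{i_j}h_{j-1}$ and $d_j=\Dir_{i_j}(h_{j-1})$. The operator inequalities $(I-E_i)^2\preceq I-E_i\preceq I-E_i^2$ give
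\[
\|h_j-h_{j-1}\|^2\le d_j,\qquad\sum_jd_j\le\Delta:=\|h\|^2-\|h_n\|^2.
\]

(a) Let $a=\langle h,h-h_n\rangle$. Then $2a-\Delta=\|h-h_n\|^2\ge0$. By Cauchy--Schwarz,
\[
a=\sum_j\langle h,(I-E_{i_j})h_{j-1}\rangle
\le\Big(\sum_j\Dir_{i_j}(h)\Big)^{1/2}(2a)^{1/2}.
\]
Thus $a\le2\sum_j\Dir_{i_j}(h)$. Average over the words of $P^N$, in which each index occurs at most $kN$ times.

(b) The seminorm $\Dir_i^{1/2}$ is bounded by the $L^2$ norm. Hence
\[
\Dir_{i_j}(h)^{1/2}\le d_j^{1/2}+\|h-h_{j-1}\|\le\sum_{l\le j}d_l^{1/2}\le(\ell\Delta)^{1/2}.
\]
Choose a word containing an index $i$ with $\Dir_i(h)\ge\Dir(h)/m$. For this word $\Delta\ge\Dir(h)/(m\ell)$, and for all others $\Delta\ge0$. Now use $\|Ph\|^2\le\sum_wp_w\|E_wh\|^2$.
\end{proof}

In the next two lemmas, $P$ is a scan of multiplicity $k$ with a drift certificate as in Definition~\ref{def:drift}.

\begin{lemma}[Inside the small set]\label{lem:inside}
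If $g\in L^2(\pi)$ and $\nu(g=0)\ge1/2$, then $\int_Cg^2\,d\pi\le8kN\Dir(g)/\alpha$.
\end{lemma}

\begin{proof}
Minorization, invariance and Lemma~\ref{lem:sweep}(a) give
\[
\frac\alpha2\int_Cg^2\,d\pi\le\iint\big(g(x)-g(y)\big)^2\,\pi(dx)P^N(x,dy)
=2\langle g,(I-P^N)g\rangle\le4kN\Dir(g).\qedhere
\]
\end{proof}

\begin{lemma}[Outside the small set]\label{lem:outside}
For exact Gibbs updates and every nonnegative $g\in L^2(\pi)$,
\[
\int_{C^c}ug^2\,d\pi\le(2km+2)\Dir(g)+4km\int_Cg^2\,d\pi.
\]
\end{lemma}

\begin{proof}
Normalize $\|g\|=1$ and define
\[
g_i=E_ig,\qquad\bar g=\frac1m\sum_ig_i,\qquad
\sigma^2=\frac1m\sum_i(g_i-\bar g)^2,\qquad G=\prod_ig_i^{2/m}.
\]
Each $g_i$ is nonnegative and nonzero. Put $e=\Dir(g)/m$ and $v=\int\sigma^2d\pi$. Since the $E_i$ are orthogonal projections,
\begin{equation}\label{eq:ids}
\frac1m\sum_i\|g_i\|^2=1-e,\qquad\|\bar g\|^2=1-e-v,\qquad\|g-\bar g\|^2=e-v.
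\end{equation}

\emph{Upper bound on $G$.}
Let $q_i=g_i^2/\|g_i\|^2\in\mathcal C_i$ and $a=1+u/(km)$. Put
\[
Z=\int_{C^c}a\prod_iq_i^{1/m}\,d\pi .
\]
We claim that $Z\le1$. If $Z>0$, let $f=Z^{-1}\one_{C^c}\,a\prod_iq_i^{1/m}$. Then
\[
\sum_i\KL f{q_i}=m\int f\log a\,d\pi-m\log Z,
\]
so in particular each divergence is finite. On $C^c$ the drift condition gives $\log(V/PV)\ge u\ge km\log a$. By Theorem~\ref{thm:lower}, the displayed sum is at least $m\int f\log a\,d\pi$. This proves the claim. Multiplying by $\prod_i\|g_i\|^{2/m}\le1-e$ gives
\begin{equation}\label{eq:upperG}
\int_{C^c}\Big(1+\frac u{km}\Big)G\,d\pi\le1-e.
\end{equation}

\emph{Lower bound on $G$.}
Kober's inequality~\cite{Kober} states that nonnegative numbers $x_1,\dots,x_m$ satisfy
\[
m\prod_ix_i^{2/m}+(m-1)\sum_ix_i^2\ge\Big(\sum_ix_i\Big)^2.
\]
Applied pointwise, it reads
\begin{equation}\label{eq:kober}
G\ge\bar g^2-(m-1)\sigma^2.
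\end{equation}
Also $\int_C\bar g^2d\pi\le2\int_Cg^2d\pi+2(e-v)$. Using \eqref{eq:ids}, $0\le v\le e$ and $m\ge2$, we obtain
\[
\int_{C^c}G\,d\pi\ge1-e-mv-2(e-v)-2\int_Cg^2d\pi\ge1-e-\Dir(g)-2\int_Cg^2d\pi.
\]

\emph{Conclusion.}
Subtracting this from \eqref{eq:upperG} gives
\[
\int_{C^c}uG\,d\pi\le km\Big(\Dir(g)+2\int_Cg^2d\pi\Big).
\]
By \eqref{eq:kober}, $g^2\le2G+2(m-1)\sigma^2+2(g-\bar g)^2$. The last two terms have total integral at most $2me=2\Dir(g)$. Multiply by $u\le1$ and integrate over $C^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Each of $g_\pm=(h-c)_\pm$ vanishes with $\nu$-probability at least $1/2$. Lemmas~\ref{lem:inside} and~\ref{lem:outside}, together with $km\ge2$, give
\[
\int ug_\pm^2\,d\pi\le\Big(2km+2+(4km+1)\frac{8kN}\alpha\Big)\Dir(g_\pm)
\le\frac{40\,mk^2N}\alpha\,\Dir(g_\pm).
\]
The functions $g_\pm$ are nonnegative with disjoint supports, so $\langle g_+,(I-E_i)g_-\rangle\le0$. Hence $\Dir(g_+)+\Dir(g_-)\le\Dir(h)$. Adding the two bounds proves \eqref{eq:weighted}. Bound \eqref{eq:gap} follows from $\Var(h)\le\|h-c\|^2$.
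\end{proof}

For Theorem~\ref{thm:psd}, fix $\eta\in(0,1)$ and put
\[
M=\eta^{-2},\qquad\chi(t)=\log\frac{t+M}{1+Mt}\quad(t>0).
\]
This function is convex, since $\chi''(t)=(t+1/M)^{-2}-(t+M)^{-2}>0$. It also satisfies
\begin{equation}\label{eq:chi}
\chi(1/t)=-\chi(t),\qquad|\chi|\le\log M,\qquad\chi(t)\ge-\log t-\eta\quad\text{for }t\ge\eta.
\end{equation}
The last property follows from $\chi(t)\ge-\log(t+\eta^2)$.

\begin{lemma}[Bounded one-step estimate]\label{lem:bounded}
Let $K$ be reversible and positive semidefinite. Suppose $\pi(A)>0$ and $\int_AK(x,A^c)\,\pi(dx)\le\phi\,\pi(A)$, and put $\mu=\pi(\cdot\mid A)$. If $W\ge1$ and $KW<\infty$ a.e., then $t=KW/W$ satisfies
\[
\int\chi(t)\,d\mu\le\phi\log M,\qquad\mu(t<\eta)\le\phi+\sqrt{2\eta}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\chi(t(x))\le\int\chi(W(y)/W(x))\,K(x,dy)$. Integrate over $x\in A$. The contribution from $A\times A$ vanishes by reversibility and antisymmetry. The contribution from $A\times A^c$ is at most $\phi\,\pi(A)\log M$. This proves the first bound.

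Let $S=A\cap\{t<\eta\}$. For $x\in S$, Markov's inequality gives $K(x,\{y:W(y)\ge W(x)\})\le\eta$. By reversibility, pairs with $W(y)\ge W(x)$ carry at least half of the mass of $S\times S$ under $\pi(dx)K(x,dy)$. Thus $\langle\one_S,K\one_S\rangle\le2\eta\,\pi(S)$. Positive semidefiniteness allows Cauchy--Schwarz:
\[
\pi(S)-\phi\,\pi(A)\le\langle\one_S,K\one_A\rangle
\le\langle\one_S,K\one_S\rangle^{1/2}\langle\one_A,K\one_A\rangle^{1/2}\le\sqrt{2\eta}\,\pi(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
By Lemma~\ref{lem:sweep}(b) and (F2), it suffices to prove $\gamma>0$. Let $P=\sum_wp_wK_w$ be the geometrically ergodic scan, and take a certificate from (F1).

Suppose $\gamma=0$. Cheeger's inequality~\cite{LS} says that a reversible kernel $K$ has a positive gap at $1$ if $\langle\one_A,(I-K)\one_A\rangle/(\pi(A)\pi(A^c))$ is bounded away from zero. Apply it to $m^{-1}\sum_iK_i$. Since $\Dir(\one_A)=\Dir(\one_{A^c})$, we obtain sets $A$ with $\nu(A)\le1/2$ for which $\phi=\Dir(\one_A)/\pi(A)$ is arbitrarily small. Put $\mu=\pi(\cdot\mid A)$. Lemma~\ref{lem:inside} gives $\mu(C)\le8kN\phi/\alpha$.

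For each word $w$, define $V_j$ as in the proof of Theorem~\ref{thm:lower}, and put $t_{w,j}=K_{i_j}V_j/V_j$. Then $\prod_jt_{w,j}=K_wV/V$. Let $n$ be the total number of pairs $(w,j)$, and set
\[
\Xi=\sum_wp_w\sum_j\chi(t_{w,j}).
\]
We have $|\Xi|\le n\log M$, and Lemma~\ref{lem:bounded} gives $\int\Xi\,d\mu\le n\phi\log M$. At a.e.\ point outside $C$ where all $t_{w,j}\ge\eta$, \eqref{eq:chi} and concavity of the logarithm give
\[
\Xi\ge\log\frac V{PV}-n\eta\ge\log\frac1\lambda-n\eta.
\]
The remaining points have $\mu$-measure at most $\beta=(8kN/\alpha+n)\phi+n\sqrt{2\eta}$. Therefore
\[
n\phi\log M\;\ge\;\log\frac1\lambda-n\eta-\beta\Big(\log\frac1\lambda+n\log M\Big).
\]
Let $\phi\to0$ and then $\eta\to0$. Since $\sqrt\eta\log M\to0$, we get $0\ge\log(1/\lambda)$, a contradiction.
\end{proof}

\section{Operational Playbook (Synopsis)}
\textbf{Verify one order.} Prove drift and minorization for whichever scan makes the calculation easiest.

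\textbf{Transfer the bound.} For exact updates and $k=1$, the uniform random scan has spectral gap at least $\alpha(1-\lambda)/(40m^2N)$. Any other scan $Q$ satisfies $\|Q\|_0^2\le1-c_Q\gamma$.

\textbf{Recheck uniformity.} Bounds that are uniform in the starting point need a separate argument for the order actually used.

\section{Discussion and Limitations}
The schedules considered here do not depend on the current state, so adaptive scans are not covered. Bound \eqref{eq:gap} is sharp in $m$, but we do not claim optimality in $k$, $N$ or $\alpha$, or for the constant $c_P$. Theorem~\ref{thm:psd} is qualitative, and its conclusion about total variation requires the new scan to be ergodic.

\section{Conclusion}
The logarithmic drift of a Gibbs sweep is bounded by a sum of projection losses that does not depend on the order. As a result, geometric ergodicity is a property of the target and its blocks, and it always comes with an $L^2$ spectral gap. The order can still change the convergence rate and decide whether convergence is uniform.

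\paragraph{Keywords.} Gibbs sampler; scan order; geometric ergodicity; Bregman projection; drift condition; spectral gap.

\end{document}
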